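# Continuity of Polarities in the Bounded Weak\* Topology: The Admissible Filters and Parameter Spaces

Claude

*Autonomous unpublished manuscript*

Contesse and Penot proved that the limit inferior of a sequence of closed convex cones in a Banach space is the polar of the bounded weak\* limit superior of the polar cones. We compute the latter polar along an arbitrary filter. For each infinite-dimensional Banach space we then determine the filters along which their formula holds for all families of closed convex cones. Along the other filters no vector topology on the dual restores it. We also characterize, by a covering property, the topological spaces on which lower semicontinuity of multifunctions with closed convex cone values is equivalent, in every Banach space, to bounded weak\* closedness of the graph of the polar. For the class of all locally convex spaces, with the equicontinuous weak\* topology, the corresponding condition is core-compactness. Consequences for the Fenchel conjugacy are given.

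---

Polarity exchanges lower and upper limits of convex cones. This principle goes back to Wijsman [19] in finite dimensions and to Mosco [15] in reflexive spaces. For an arbitrary Banach space $Y$, Contesse and Penot [5, Theorem 2.6] proved that every *sequence* of closed convex cones satisfies

$$\bigl(\beta\text{-}\limsup Q_w^\circ\bigr)^\circ=\liminf Q_w, \tag{$*$}$$

where $\beta$ is the bounded weak\* topology of the dual. For general families they obtained this equality with the weak\* convergence of bounded nets in place of $\beta$ [5, Theorem 2.2]. The two statements differ, because unbounded nets contribute to a limit superior for $\beta$. Our purpose is to find the exact range of the topological statement.

In Section 1 we identify the left-hand side of $(*)$ for every filter and every Banach space. In Section 2 we show that, for infinite-dimensional $Y$, the validity of $(*)$ for all families depends only on the filter and on the density of $Y$, and we give a necessary and sufficient condition. Statistical convergence satisfies this condition, whereas a real parameter tending to $0$ does not. When it fails, every other vector topology on the dual fails too.

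Section 3 concerns multifunctions with closed convex cone values which are lower semicontinuous at all points of a topological space $W$. We ask whether their polars must have closed graphs for $\beta$. This is so in all locally convex spaces exactly when $W$ is core-compact; in particular $(*)$ holds for sequences in every locally convex space, with the natural extension of $\beta$. It is so in all Banach spaces exactly when $W$ has a weaker covering property, which is enjoyed by every dual Banach space with its bounded weak\* topology. For a single infinite-dimensional Banach space $Y$ we obtain a characterization when $Y$ is separable and nonreflexive, or when $W$ is paracompact Hausdorff. An example shows that it does not extend to reflexive $Y$ and arbitrary $W$, a case for which we give no characterization. Conjugate functions are treated in Section 4.

Much of the later work on the continuity of polarity uses finer convergences, such as the slice and bounded Hausdorff convergences [2, 16], or deals with sequences, as does the recent duality theorem of Correa, Pérez-Aros and Santander [6] in weakly compactly generated spaces. The closest negative result is that of Borwein, Fitzpatrick and Girgensohn [3], who exhibited subdifferentials whose graphs are not closed for the product of the norm and bounded weak\* topologies.

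Several of our tools are borrowed. The role of P-filters in convergence along a filter on $\mathbb N$ is known from [12], and sieves come from [4]. The proof of Theorem 3.3 adapts Milnor's construction of neighborhoods in products of $k_\omega$-spaces (see [1, 13]). The use of tightness in Lemma 3.5 is inspired by the link, due to Bouziad, between consonant spaces and Prohorov spaces (see [10]).

## 1. Characterization of the Polar of the Limit Superior

Vector spaces are real, locally convex spaces (lcs) are Hausdorff, and cones contain $0$. Throughout, $Y$ is a lcs and $X$ is its dual. The polar of a cone $Q\subset Y$ is

$$Q^\circ=\{x\in X:\langle x,y\rangle\le 0\ \text{ for all } y\in Q\},$$

and polars of cones of $X$ are taken in $Y$. For $L\subset Y$ we put $|x|_L=\sup_{y\in L}|\langle x,y\rangle|$. Closed balls are denoted by $B(y,\varepsilon)$.

Let $\mathscr E$ be the family of weak\* closed equicontinuous subsets of $X$. Each of them is given its weak\* topology, for which it is compact. We denote by $\beta$ the topology whose closed sets are the sets having a closed trace on every $E\in\mathscr E$. If $Y$ is a Banach space, $\beta$ is the bounded weak\* topology. By the Banach–Dieudonné theorem [8, V.5] it is then locally convex, and the sets $\{x:|x|_L\le1\}$, with $L$ nonempty, compact, convex and symmetric, form a base of neighborhoods of $0$.

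Let $\mathscr F$ be a filter on a set $W$. A property holds *eventually* if it holds for all $w$ in some member of $\mathscr F$. For subsets $F_w$ of a topological space, $\liminf F_w$ is the set of points each of whose neighborhoods eventually meets $F_w$, and

$$\limsup F_w=\bigcap_{A\in\mathscr F}\operatorname{cl}\bigcup_{w\in A}F_w .$$

The limit inferior of a family of convex cones of $Y$ is a closed convex cone. For cones $P_w\subset X$ we put

$$c\text{-}\limsup P_w=\bigcup_{E\in\mathscr E}\limsup\,(P_w\cap E).$$

This cone is contained in $\beta\text{-}\limsup P_w$. We need the following case of [5, Theorem 2.2], whose short proof we recall.

**1.1. LEMMA** (Contesse and Penot). *Every family of closed convex cones of a lcs $Y$ satisfies $(c\text{-}\limsup Q_w^\circ)^\circ=\liminf Q_w$. In particular, the inclusion $\subset$ in $(*)$ always holds.*

*Proof.* Let $y\in\liminf Q_w$, $E\in\mathscr E$ and $\varepsilon>0$. Eventually $Q_w$ contains a point $y_w$ with $|\langle x,y-y_w\rangle|\le\varepsilon$ for all $x\in E$, so that $\langle\cdot,y\rangle\le\varepsilon$ on $Q_w^\circ\cap E$. Hence $\langle\cdot,y\rangle\le0$ on $c\text{-}\limsup Q_w^\circ$.

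If $y\notin\liminf Q_w$, there is an open convex symmetric neighborhood $N$ of $0$ such that $D=\{w:(y+N)\cap Q_w=\emptyset\}$ meets every member of $\mathscr F$. For $w\in D$, separation gives $x_w\in Q_w^\circ$ with $\langle x_w,y\rangle=1$ and $|x_w|_N\le1$. The weak\* limit $x$ of $(x_w)$ along an ultrafilter containing $\mathscr F$ and $D$ belongs to $c\text{-}\limsup Q_w^\circ$, and $\langle x,y\rangle=1$. ∎

Closures for $\beta$ are governed by compact subsets of $Y$, as follows.

**1.2. LEMMA.** *Let $Y$ be a Banach space and let $x\in X$.*

(a) *Let $Q\subset Y$ be a closed convex cone and let $L\subset Y$ be nonempty, compact, convex and symmetric. If $|x'-x|_L>1$ for every $x'\in Q^\circ$, then $\langle x,y\rangle\ge1$ for some $y\in Q\cap L$.*

(b) *Let $(Q_w)_{w\in A}$ be closed convex cones of $Y$. Then $x$ lies outside the $\beta$-closure of $\bigcup_{w\in A}Q_w^\circ$ iff some compact subset of $\{y:\langle x,y\rangle\ge1\}$ meets $Q_w$ for every $w\in A$.*

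*Proof.* (a) Otherwise the compact convex set $C=\{(y,\langle x,y\rangle-1):y\in L\}$ is disjoint from $Q\times\mathbb R_+$. Some functional $(y,r)\mapsto\langle x',y\rangle-tr$ is then positive on $C$ and nonpositive on $Q\times\mathbb R_+$. Thus $x'\in Q^\circ$. Since $(0,-1)\in C$ we have $t>0$, and we may take $t=1$. Then $\langle x-x',y\rangle<1$ on $L$, whence $|x'-x|_L\le1$, a contradiction.

(b) Necessity follows from (a). Conversely, if $K$ is such a compact set, any $x'$ with $|x'-x|_K\le1/2$ is positive on $K$, so it belongs to no $Q_w^\circ$ with $w\in A$. ∎

**1.3. DEFINITION.** The *compact limit inferior* $k\text{-}\liminf Q_w$ of a family of subsets of a Banach space is the set of points $y$ such that, for each $\varepsilon>0$, some compact subset of $B(y,\varepsilon)$ eventually meets $Q_w$.

For sequences this is the ordinary limit inferior, since a convergent sequence is relatively compact. The next result therefore contains the sequential formula $(*)$.

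**1.4. THEOREM.** *For every filter and every family of closed convex cones of a Banach space,*

$$\bigl(\beta\text{-}\limsup Q_w^\circ\bigr)^\circ=k\text{-}\liminf Q_w .$$

*Proof.* Let $y\in k\text{-}\liminf Q_w$ and $\langle x,y\rangle>0$. There is a compact set which eventually meets $Q_w$ and on which $x\ge\langle x,y\rangle/2$. Applying Lemma 1.2(b) to a multiple of this set, we get $x\notin\beta\text{-}\limsup Q_w^\circ$. This proves the inclusion $\supset$.

Now let $y$ belong to the left-hand side and let $\varepsilon>0$. The set

$$S=\{x\in X:\|x\|\le1/\varepsilon,\ \langle x,y\rangle=1\}$$

is $\beta$-compact and disjoint from $\beta\text{-}\limsup Q_w^\circ$. Hence, for some $A\in\mathscr F$, it is disjoint from the $\beta$-closure $Z$ of $\bigcup_{w\in A}Q_w^\circ$. As $S$ is compact and $Z$ is closed, there is a nonempty compact convex symmetric set $L$ with $|x'-x|_L>1$ for all $x\in S$ and $x'\in Z$.

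We claim that $L\cap B(y,\varepsilon)$ meets $Q_w$ for each $w\in A$. If not, separation gives $x\in X$ such that

$$0\le\sup_{z\in Q_w\cap L}\langle x,z\rangle<\langle x,y\rangle-\varepsilon\|x\| .$$

We may normalize $x$ by $\langle x,y\rangle=1$. Then $x\in S$ and $x<1$ on $Q_w\cap L$, which contradicts Lemma 1.2(a). ∎

## 2. Continuity of Polarities along a Filter

From now on $\kappa$ is an infinite cardinal, identified with the set of smaller ordinals. The density of a space is the least cardinality of a dense subset.

**2.1. DEFINITION.** A filter $\mathscr F$ on $W$ has property $(P_\kappa)$ if, for all sets $A_n\in\mathscr F$ and all mappings $g_n:W\to\kappa$ ($n\ge1$), there is $A\in\mathscr F$ such that $g_n(A\setminus A_n)$ is finite for every $n$.

**2.2. THEOREM.** *Let $Y$ be an infinite-dimensional Banach space of density $\kappa$ and let $\mathscr F$ be a filter on $W$. The following assertions are equivalent.*

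(a) *Formula $(*)$ holds for every family $(Q_w)_{w\in W}$ of closed convex cones of $Y$.*

(b) *There is a vector topology $\rho$ on $X$ such that $(\rho\text{-}\limsup Q_w^\circ)^\circ=\liminf Q_w$ for every such family.*

(c) *Whenever $z_w\to0$ in $Y$ along $\mathscr F$, the set $\{z_w:w\in A\}$ is relatively compact for some $A\in\mathscr F$.*

(d) *$\mathscr F$ has property $(P_\kappa)$.*

The topology in (b) need not be locally convex or comparable with the weak\* topology. The proof plays the two inclusions in (b) against each other, one applied to rays and the other to half-spaces.

*Proof.* Clearly (a) implies (b).

(b) ⇒ (c). Suppose that $(z_w)$ violates (c). Fix $e\in Y$ and $x_0\in X$ with $\langle x_0,e\rangle=1$, and put

$$v_w=e+z_w-\langle x_0,z_w\rangle e .$$

Then $v_w\to e$, $\langle x_0,v_w\rangle=1$, and $\{v_w:w\in A\}$ is relatively compact for no $A\in\mathscr F$.

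Since $e\in\liminf\mathbb R_+v_w$, assertion (b) gives $x_0\notin\rho\text{-}\limsup(\mathbb R_+v_w)^\circ$. So there are $A\in\mathscr F$ and a symmetric $\rho$-neighborhood $O$ of $0$ with $\langle x_0+u,v_w\rangle>0$ for $u\in O$ and $w\in A$. Thus

$$|\langle u,v_w\rangle|<1\qquad(u\in O,\ w\in A). \tag{1}$$

Shrinking $A$, we may suppose that $\{v_w:w\in A\}$ is bounded. As this set is not relatively compact, there is $\varepsilon>0$ such that it lies within distance $\varepsilon$ of no finite-dimensional subspace. Choose in it points $b_0,b_1,\dots$, each at distance greater than $\varepsilon$ from the span of its predecessors. The Hahn–Banach theorem gives $x_k\in X$, $k\ge1$, with

$$\|x_k\|\le1/\varepsilon,\qquad\langle x_k,b_k\rangle=1,\qquad\langle x_k,b_j\rangle=0\quad(j<k).$$

If $v_w=e$, put $P_w=\{0\}$. Otherwise put $P_w=\mathbb R_+(x_0+x_{k(w)})$, where $k(w)=\lceil1/\|v_w-e\|\rceil$. The second case occurs in every member of $\mathscr F$, and in that case $d(b_0,P_w^\circ)\ge(\|x_0\|+1/\varepsilon)^{-1}$. Hence $b_0\notin\liminf P_w^\circ$. Since $P_w^{\circ\circ}=P_w$, assertion (b) provides $\bar x\in\rho\text{-}\limsup P_w$ and $\delta>0$ with $\langle\bar x,b_0\rangle=5\delta$.

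By (1), every point of $\bar x+\delta O$ takes a value greater than $4\delta$ at $b_0$, and so is nonzero. As $v_w\to e$, the set $\bar x+\delta O$ therefore contains points

$$p=t(x_0+x_k),\qquad p'=t'(x_0+x_l),\qquad\text{with }1\le k<l .$$

Evaluating $p-p'$ at $b_0$ and at $b_k$, we obtain from (1) that $|t-t'|<2\delta$ and $|2t-t'|<2\delta$. Thus $t<4\delta$, whereas $t=\langle p,b_0\rangle>4\delta$, a contradiction.

(c) ⇒ (a). Let $y\in\liminf Q_w$ and choose $y_w\in Q_w$ with $\|y_w-y\|\le2d(y,Q_w)$. Then $y_w\to y$, and (c) shows that $y\in k\text{-}\liminf Q_w$. The two limits inferior thus coincide, and Theorem 1.4 applies.

(d) ⇒ (c). Let $(d_\alpha)_{\alpha<\kappa}$ be dense in $Y$. Put $A_n=\{w:\|z_w\|<1/n\}$ and choose $g_n$ so that $\|z_w-d_{g_n(w)}\|<1/n$. With $A$ as in Definition 2.1, the set $\{z_w:w\in A\}$ is totally bounded.

(c) ⇒ (d). Riesz's lemma and transfinite induction give unit vectors $(u_\alpha)_{\alpha<\kappa}$ at mutual distances at least $1/2$. Given $A_n$ and $g_n$, put $a_n(w)=0$ for $w\in A_n$ and $a_n(w)=u_{g_n(w)}$ otherwise. Then

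$$z_w=\sum_{n\ge1}10^{-n}a_n(w)$$

tends to $0$ along $\mathscr F$. If $a_n(w)\ne a_n(w')$ and $m\le n$ is the first index at which the two sequences differ, then

$$\|z_w-z_{w'}\|\ge10^{-m}(1/2-2/9)\ge10^{-n}/4 .$$

Hence each $a_n$ takes finitely many values on the set $A$ given by (c), and $g_n(A\setminus A_n)$ is finite. ∎

Recall that a filter on $\mathbb N$ is a *P-filter* if for every sequence $(A_n)$ of its members it has a member $A$ with all the sets $A\setminus A_n$ finite.

**2.3. COROLLARY.** *Let $Y$ be an infinite-dimensional Banach space.*

(a) *Formula $(*)$ holds along a filter on $\mathbb N$, for all families of closed convex cones of $Y$, iff this filter is a P-filter.*

(b) *No vector topology on $X$ makes $(*)$ valid for all families $(Q_t)_{t>0}$ of closed convex cones as $t\to0$.*

*Proof.* For (a), it suffices to consider injective mappings $g_n$ in Definition 2.1. For (b), take $A_n=\,]0,1/n[$ and let $g_n$ assume infinitely many values on $[1/n,2/n]$. Every member of the filter contains one of the latter intervals, so $(P_\kappa)$ fails. ∎

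The sets of asymptotic density one form a P-filter (see [12]), so $(*)$ holds for statistical limits. Free ultrafilters which are P-filters exist under the continuum hypothesis [17], and by a theorem of Shelah it is consistent that there are none [20]. Thus ZFC does not decide whether some free ultrafilter on $\mathbb N$ satisfies $(*)$ for all families of closed convex cones of $\ell_2$.

## 3. Continuity of Polarities on a Topological Space

In this section $W$ is a topological space, with no separation axiom unless one is stated. A *cone multifunction* $Q:W\to Y$ is a multifunction whose values are closed convex cones. It is lower semicontinuous (lsc) if, for every $w_0$, one has $Q(w_0)\subset\liminf Q(w)$ along the filter of neighborhoods of $w_0$.

By Lemma 1.1, $Q$ is lsc iff $c\text{-}\limsup Q(w)^\circ\subset Q(w_0)^\circ$ at every $w_0$. This means that the graph of $Q^\circ$ has a closed trace on $W\times E$ for every $E\in\mathscr E$. In particular, $Q$ is lsc whenever this graph is closed in $W\times(X,\beta)$.

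**3.1. DEFINITION.** The space $W$ is *admissible* for $Y$ if the converse holds, so that a cone multifunction $Q:W\to Y$ is lsc iff the graph of $Q^\circ$ is closed in $W\times(X,\beta)$.

When $Y$ is a Banach space, Lemma 1.2(b) shows that the graph of $Q^\circ$ is closed iff the following condition holds.

(K) *For all $w_0\in W$ and $x_0\in X\setminus Q(w_0)^\circ$ there are a neighborhood $U$ of $w_0$ and a compact set $K\subset\{y:\langle x_0,y\rangle\ge1\}$ which meets $Q(w)$ for every $w\in U$.*

Let $T_\kappa$ be the set of finite sequences $s=(s_1,\dots,s_n)$ in $\kappa$, including the empty sequence. We write $|s|$ for the length of $s$, and $s\alpha$ for $s$ followed by $\alpha$. A *$\kappa$-sieve* in $W$ is a family $(V_s)_{s\in T_\kappa}$ of open sets such that $V_s=\bigcup_{\alpha<\kappa}V_{s\alpha}$ for every $s$. We do not require $V_\emptyset=W$.

**3.2. DEFINITION.** The space $W$ has property $(S_\kappa)$ if, for every $\kappa$-sieve and every $w_0\in V_\emptyset$, there are a neighborhood $U$ of $w_0$ and finite sets $I_1,I_2,\dots\subset\kappa$ such that

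$$U\subset\bigcup\{V_s:s\in I_1\times\dots\times I_n\}\qquad\text{for every }n\ge1. \tag{2}$$

The next two theorems are the main results of this section.

**3.3. THEOREM.** *For a topological space $W$ and an infinite cardinal $\kappa$, the following assertions are equivalent.*

(a) *$W$ has property $(S_\kappa)$.*

(b) *For every metrizable lcs $Y$ of density at most $\kappa$, a subset of $W\times(X,\beta)$ is closed as soon as it has a closed trace on each $W\times E$, $E\in\mathscr E$.*

(c) *$W$ is admissible for every metrizable lcs of density at most $\kappa$.*

(d) *$W$ is admissible for $\ell_1(\kappa)$.*

**3.4. THEOREM.** *Let $Y$ be an infinite-dimensional Banach space of density $\kappa$. Suppose either that $Y$ is separable and nonreflexive, or that $W$ is paracompact and Hausdorff. Then $W$ is admissible for $Y$ iff it has property $(S_\kappa)$.*

Necessity in both theorems rests on a representation of sieves by convex cones.

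**3.5. LEMMA.** *For every $\kappa$-sieve $(V_s)$ there is a lsc cone multifunction $R:W\to\ell_1(T_\kappa)$, with values in the positive cone, such that:*

(a) *$R(w)\ne\{0\}$ for $w\in V_\emptyset$;*

(b) *if $U\subset W$ and some compact set not containing $0$ meets $R(w)$ for every $w\in U$, then* (2) *holds for suitable finite sets $I_n$.*

*Proof.* Let $(e_s)$ be the canonical basis of $\ell_1(T_\kappa)$. For an infinite sequence $\sigma$ in $\kappa$, with initial segments $\sigma|n$, put

$$y_\sigma=\sum_{n\ge0}2^{-n}e_{\sigma|n}.$$

Call $\sigma$ a *branch of $w$* if $w\in V_{\sigma|n}$ for all $n$. If $w\in V_s$, then $s$ extends to a branch of $w$. Let $R(w)$ be the smallest closed convex cone containing $y_\sigma$ for every branch $\sigma$ of $w$. Then (a) holds.

Let $\sigma$ be a branch of $w_0$. Each $w\in V_{\sigma|n}$ has a branch $\sigma'$ extending $\sigma|n$, and $\|y_\sigma-y_{\sigma'}\|\le2^{1-n}$. Thus $y_\sigma$ belongs to the limit inferior of $R$ at $w_0$. As this limit is a closed convex cone, $R$ is lsc.

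For $y\in R(w)$ put $m(s)=2^{|s|}y(s)$. Then

$$m\ge0,\qquad m(s)=\sum_{\alpha<\kappa}m(s\alpha),\qquad m(s)=0\ \text{ if }w\notin V_s, \tag{3}$$

since these conditions define a closed convex cone containing the generators. In particular $\|y\|=2m(\emptyset)$.

Let $K$ be a compact set as in (b). Replacing it by its image under $y\mapsto2y/\|y\|$, we may suppose that its points have norm $2$. A compact subset of $\ell_1(T_\kappa)$ has uniformly small tails. So for each $j\ge1$ there is a finite set $I_j\subset\kappa$ such that

$$\sum\{2^j|y(s)|:|s|=j,\ s_j\notin I_j\}\le2^{-j-1}\qquad(y\in K).$$

Let $w\in U$, $y\in K\cap R(w)$ and $n\ge1$. By (3), $m$ is a probability on $\kappa^n$, and for each $j\le n$ it gives mass at most $2^{-j-1}$ to $\{s\in\kappa^n:s_j\notin I_j\}$. Hence $m(s)>0$ for some $s\in I_1\times\dots\times I_n$, and then $w\in V_s$. ∎

*Proof of Theorem* 3.3. (a) ⇒ (b). As $Y$ is metrizable, there is an increasing sequence $E_0\subset E_1\subset\cdots$ in $\mathscr E$ such that each member of $\mathscr E$ lies in some $E_n$. The topology of $E_n$ is that of pointwise convergence on a dense subset of $Y$, so it has a base $\mathscr B_n$ of cardinality at most $\kappa$.

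Let $O\subset W\times X$ have an open trace on each $W\times E_n$, and let $(w_0,x_0)\in O$. We must show that $O$ is a neighborhood of this point. We may suppose $x_0\in E_0$. For a compact subset $L$ of some $E_n$, the set

$$V(L)=\{w\in W:\{w\}\times L\subset O\}$$

is open, by the tube lemma.

We define compact sets $L_s\subset E_{|s|}$ by induction, starting from $L_\emptyset=\{x_0\}$. If $|s|=n$, consider the finite unions of members of $\mathscr B_{n+1}$ which contain $L_s$. Let $(L_{s\alpha})_{\alpha<\kappa}$ enumerate their closures, with repetitions if necessary. Each $L_{s\alpha}$ is a neighborhood of $L_s$ in $E_{n+1}$. If $w\in V(L_s)$, the open set $\{x\in E_{n+1}:(w,x)\in O\}$ contains $L_s$, and by regularity and compactness it contains some $L_{s\alpha}$. Therefore the sets $V_s=V(L_s)$ form a $\kappa$-sieve, with $w_0\in V_\emptyset$.

Take $U$ and $(I_n)$ as in (2). Put $M_0=\{x_0\}$ and

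$$M_n=\bigcap\{L_s:s\in I_1\times\dots\times I_n\}.$$

By (2), $U\times M_n\subset O$. Since the intersections are finite, $M_n$ is contained in the interior $G_{n+1}$ of $M_{n+1}$ relative to $E_{n+1}$. The sets $G_n$ thus increase, and their union $G$ contains $x_0$. The trace $G\cap E_j=\bigcup_{n>j}(G_n\cap E_j)$ is open in $E_j$ for each $j$. So $G$ is $\beta$-open, and $U\times G\subset O$.

The implication (b) ⇒ (c) follows from the remarks preceding Definition 3.1, and (c) ⇒ (d) is trivial.

(d) ⇒ (a). The set $T_\kappa$ has cardinality $\kappa$. Given a $\kappa$-sieve and $w_0\in V_\emptyset$, take $R$ as in Lemma 3.5 and choose $x_0\notin R(w_0)^\circ$. Condition (K) and Lemma 3.5(b) yield (2). ∎

**3.6. LEMMA.** *If $W$ is admissible for a nonzero Banach space $Y$ and $h:W\to Y$ is continuous, then every $w_0\in W$ has a neighborhood whose image under $h$ is relatively compact.*

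*Proof.* Fix $e$ and $x_0$ with $\langle x_0,e\rangle=1$, and put $v(w)=e+h(w)-\langle x_0,h(w)\rangle e$. Then $\langle x_0,v(w)\rangle=1$ and $Q(w)=\mathbb R_+v(w)$ is lsc. With $U$ and $K$ as in (K), the set $v(U)$ lies in the compact set $\{y/\langle x_0,y\rangle:y\in K\}$. It remains to shrink $U$ so that $\langle x_0,h(\cdot)\rangle$ is bounded on it. ∎

We shall use three classical theorems.

- James [11]: if a Banach space $Y$ is not reflexive, there are bounded sequences $(v_i)_{i\ge1}$ in $Y$ and $(f_n)_{n\ge1}$ in $X$ with $\langle f_n,v_i\rangle=1$ for $n\le i$ and $\langle f_n,v_i\rangle=0$ for $n>i$.
- Michael [14]: a lsc multifunction from a paracompact Hausdorff space into a Banach space, with nonempty closed convex values, has a continuous selection through each point of its graph.
- Toruńczyk [18]: two infinite-dimensional Fréchet spaces of the same density are homeomorphic.

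*Proof of Theorem* 3.4. Sufficiency is contained in Theorem 3.3. Suppose that $W$ is admissible for $Y$.

Assume first that $Y$ is nonreflexive. We prove $(S_{\aleph_0})$, without using separability. With James's sequences, define $J:\ell_1\to Y$ by $Ja=\sum_ia_iv_i$, so that

$$\langle f_n,Ja\rangle=\sum_{i\ge n}a_i .$$

We claim that $H=\{a\in\ell_1:a\ge0,\ Ja\in K\}$ is compact whenever $K\subset Y$ is compact. It is closed, and it is bounded because $\|a\|=\langle f_1,Ja\rangle$ for $a\ge0$. Given $\varepsilon>0$, choose $a^1,\dots,a^p\in H$ whose images form an $\varepsilon$-net of $J(H)$. Then

$$\sum_{i\ge n}a_i\le\varepsilon\sup_k\|f_k\|+\max_{j\le p}\sum_{i\ge n}a^j_i\qquad(a\in H,\ n\ge1).$$

So $H$ has uniformly small tails, and the claim follows. Applied to a convergent sequence together with its limit, the claim shows that $J$ maps closed subsets of the positive cone onto closed sets.

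Given an $\aleph_0$-sieve and $w_0\in V_\emptyset$, identify $\ell_1(T_{\aleph_0})$ with $\ell_1$ and take $R$ as in Lemma 3.5. Then $Q(w)=J(R(w))$ is a lsc cone multifunction, and $f_1\notin Q(w_0)^\circ$. Let $U$ and $K$ be given by (K). The corresponding compact set $H$ does not contain $0$ and meets $R(w)$ for every $w\in U$. Lemma 3.5(b) gives (2).

Assume now that $W$ is paracompact and Hausdorff. Since $Y$ is homeomorphic to $\ell_1(\kappa)$, the conclusion of Lemma 3.6 also holds for continuous mappings into $\ell_1(\kappa)$. Let $Q:W\to\ell_1(\kappa)$ be a lsc cone multifunction and let $x_0\notin Q(w_0)^\circ$. Michael's theorem gives a continuous selection $h$ of $Q$ with $\langle x_0,h(w_0)\rangle=2$. For a small enough neighborhood $U$ of $w_0$, the closure of $h(U)$ is a compact set on which $x_0\ge1$. Hence (K) holds, $W$ is admissible for $\ell_1(\kappa)$, and Theorem 3.3 applies. ∎

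The additional assumption in Theorem 3.4 cannot be omitted.

**3.7. EXAMPLE.** Let $W=\mathbb N^{\mathbb N}$, with the non-Hausdorff topology having as a base the sets

$$V_s=\{w:w_i\le s_i\text{ for }1\le i\le|s|\},$$

where $s$ runs over the finite sequences in $\mathbb N$. *This space is admissible for a Banach space $Y$ iff $Y$ is reflexive.*

Indeed, $(V_s)$ is an $\aleph_0$-sieve. A set satisfying (2) is bounded in every coordinate, so it has empty interior. By the preceding proof, $W$ is admissible for no nonreflexive space.

Now let $Y$ be reflexive, let $Q$ be a lsc cone multifunction, and let $x_0\notin Q(w_0)^\circ$. If $w\le w'$ coordinatewise, every neighborhood of $w'$ contains $w$, so $Q(w')\subset Q(w)$. Choose a closed ball $C$ of positive radius, centered at a point of $Q(w_0)$, on which $x_0\ge1$. It meets $Q(w)$ for all $w$ in some $V_s$ containing $w_0$. As $V_s$ is directed upward, the weakly compact sets $Q(w)\cap C$, $w\in V_s$, have a common point $y$. Thus (K) holds with $K=\{y\}$.

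We turn to spaces $Y$ which need not be metrizable. Recall that $W$ is *core-compact* if each open neighborhood $V$ of a point contains a neighborhood $U$ of that point such that every open cover of $V$ has a finite subfamily covering $U$. For Hausdorff spaces this is local compactness [9].

**3.8. THEOREM.** *A topological space is admissible for every lcs iff it is core-compact.*

*Proof.* Day and Kelly [7] proved that if $W$ is core-compact and $q$ is a quotient mapping, then $\mathrm{id}_W\times q$ is a quotient mapping. Take for $q$ the canonical mapping of the topological sum of the members of $\mathscr E$ onto $(X,\beta)$. This shows that the conclusion of Theorem 3.3(b) holds for every lcs, and admissibility follows.

Suppose that core-compactness fails for an open neighborhood $V$ of $w_0$. Let $\mathscr N$ be the set of open neighborhoods of $w_0$ contained in $V$. For each $U\in\mathscr N$, choose a cover $\mathscr G_U$ of $V$ by open subsets of $V$, no finite subfamily of which covers $U$. Put

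$$Y=\mathbb R\times\prod_{U\in\mathscr N}\ell_1(\mathscr G_U).$$

Let $Q(w)$ be the closed convex cone of the points $(t,(a_U))$ such that, for every $U$,

$$a_U\ge0,\qquad\sum_{G\in\mathscr G_U}a_U(G)=t,\qquad a_U(G)=0\ \text{ if }w\notin G .$$

Outside $V$ we have $Q(w)=\{0\}$, so $Q$ is lsc there. Let $w\in V$. A basic open neighborhood of a point $(t,(a_U))\in Q(w)$ restricts only finitely many coordinates $a_U$. Approximate these by finitely supported nonnegative elements of sum $t$, carried by sets containing $w$. The approximations satisfy the displayed conditions at each $w'\in V$ lying in the finitely many sets involved. For each remaining coordinate, put the mass $t$ on one member of $\mathscr G_U$ containing $w'$. This gives a point of $Q(w')$ in the given neighborhood. Hence $Q$ is lsc.

The functional $x_0:(t,a)\mapsto t$ is not in $Q(w_0)^\circ$. Fix $U\in\mathscr N$, and for each finite $\mathscr H\subset\mathscr G_U$ put

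$$x_{\mathscr H}(t,a)=t-\sum_{G\in\mathscr G_U\setminus\mathscr H}a_U(G).$$

This functional vanishes on $Q(w)$ for every $w$ in the nonempty set $U\setminus\bigcup\mathscr H$. The net $(x_{\mathscr H})$ is equicontinuous and weak\* convergent to $x_0$, so it converges to $x_0$ for $\beta$. As $U$ is arbitrary, $(w_0,x_0)$ belongs to the closure of the graph of $Q^\circ$, and this graph is not closed. ∎

**3.9. COROLLARY.** *Formula $(*)$ holds for every sequence of closed convex cones of every lcs.*

*Proof.* On the compact space $\mathbb N\cup\{\infty\}$, the multifunction given by $Q(n)=Q_n$ and $Q(\infty)=\liminf Q_n$ is lsc. Theorem 3.8 yields $\beta\text{-}\limsup Q_n^\circ\subset Q(\infty)^\circ$, which gives the inclusion $\supset$ in $(*)$. The other inclusion is in Lemma 1.1. ∎

A *$k_\omega$-space* is a Hausdorff space which is the inductive limit of an increasing sequence of compact subsets.

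**3.10. COROLLARY.** *Let $Y$ be an infinite-dimensional Banach space.*

(a) *Every $k_\omega$-space is admissible for $Y$.*

(b) *A metrizable space is admissible for $Y$ iff it is locally compact.*

(c) *An infinite-dimensional dual Banach space is admissible for $Y$ with its bounded weak\* topology, but not with its norm, weak or weak\* topology.*

*Proof.* (a) Let $(C_n)$ be compact sets defining the topology of $W$, and let $E_n$ be the closed ball of radius $n$ in $X$. By the product theorem for $k_\omega$-spaces (see [1]), $W\times(X,\beta)$ is the inductive limit of the sets $C_n\times E_n$. So a set with closed traces on all the $W\times E_n$ is closed.

For the negative assertions, note that $\mathbb R^{\mathbb N}$ is homeomorphic to a closed separable subspace of $Y$, by Toruńczyk's theorem. Hence, by Lemma 3.6, if $W$ is admissible and $(\varphi_n)$ is a sequence of continuous real functions on $W$, every point has a single neighborhood on which each $\varphi_n$ is bounded.

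(b) Sufficiency follows from Theorem 3.8. If $w_0$ has no compact neighborhood, each closed ball $B(w_0,1/n)$ contains an infinite closed discrete set. Tietze's theorem then gives a continuous function $\varphi_n$ on $W$ which is unbounded on this ball, so $W$ is not admissible.

(c) The bounded weak\* and norm topologies are covered by (a) and (b). For the weak or weak\* topology, take linearly independent continuous linear functionals $\varphi_n$. Every neighborhood of $0$ contains a subspace of finite codimension, on which some $\varphi_n$ is nonzero and therefore unbounded. ∎

Thus an interval of $\mathbb R$ is admissible, although by Corollary 2.3(b) lower semicontinuity at a single point of it does not suffice for closedness at that point.

## 4. Application to Conjugate Functions

Conjugates are taken with respect to the duality between $X$ and $Y$. Let $Y$ be a Banach space. For functions $g_w$ on $Y$ and $f_w$ on $X$, the epilimits along a filter $\mathscr F$ are

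$$(\operatorname{els}g_w)(y)=\sup_{\varepsilon>0}\ \limsup_w\ \inf_{B(y,\varepsilon)}g_w,\qquad(\operatorname{eli}_\beta f_w)(x)=\sup_O\ \liminf_w\ \inf_Of_w,$$

where $O$ runs over the $\beta$-neighborhoods of $x$. The following result is a topological counterpart of [5, Corollary 4.5].

**4.1. THEOREM.** *Let $Y$ be an infinite-dimensional Banach space of density $\kappa$. A filter $\mathscr F$ on $W$ has property $(P_\kappa)$ iff*

$$(\operatorname{eli}_\beta g_w^*)^*=\operatorname{els}g_w$$

*for every family of proper lsc convex functions on $Y$ such that, for some $r>0$, one has eventually $g_w\ge-r(1+\|\cdot\|)$.*

*Proof.* For indicator functions of closed convex cones the equality is $(*)$, so it implies $(P_\kappa)$ by Theorem 2.2. Assume $(P_\kappa)$, put $f=\operatorname{eli}_\beta g_w^*$ and $g=\operatorname{els}g_w$, and let $y\in Y$ and $t\in\mathbb R$.

Suppose $t>g(y)$. The distance from $y$ to the closed set $\{g_w\le t\}$ tends to $0$. So there are points $y_w\to y$ with $g_w(y_w)\le t$ eventually. By Theorem 2.2(c) they eventually lie in a compact set $K$. Hence, eventually,

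$$g_w^*(x')\ge\langle x,y_w\rangle-|x'-x|_K-t\qquad(x,x'\in X).$$

Therefore $f(x)\ge\langle x,y\rangle-t$ for every $x$, that is, $f^*(y)\le t$.

Suppose $t<g(y)$. Here the argument is the usual one and does not use $(P_\kappa)$. There are $\varepsilon>0$ and a set $D$ meeting every member of $\mathscr F$ such that, for $w\in D$, we have $g_w\ge t$ on $B(y,\varepsilon)$ and $g_w\ge-r(1+\|\cdot\|)$ on $Y$. Choose $\lambda\ge r$ with $(\lambda-r)\varepsilon\ge t+r(1+\|y\|)$. Then $g_w\ge t-\lambda\|\cdot-y\|$ for $w\in D$.

By the Hahn–Banach theorem, a continuous affine function lies between these two functions. Its linear part $x_w$ satisfies

$$\|x_w\|\le\lambda,\qquad g_w^*(x_w)\le\langle x_w,y\rangle-t .$$

Along an ultrafilter containing $\mathscr F$ and $D$, the bounded family $(x_w)$ converges weak\*, hence for $\beta$, to some $x$. It follows that $f(x)\le\langle x,y\rangle-t$, and so $f^*(y)\ge t$. ∎

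The results of Section 3 give joint lower semicontinuity of partial conjugates, with no convexity or growth assumption.

**4.2. PROPOSITION.** *Suppose that $Y$ is a metrizable lcs of density at most $\kappa$ and $W$ has property $(S_\kappa)$, or that $Y$ is any lcs and $W$ is core-compact. Let $(g_w)_{w\in W}$ be extended real-valued functions on $Y$ whose epigraphs form a lsc multifunction of $w$. Then $(w,x)\mapsto g_w^*(x)$ is lsc on $W\times(X,\beta)$.*

*Proof.* Let $r\in\mathbb R$, $E\in\mathscr E$ and $(w_0,x_0)\in W\times E$, with $g_{w_0}^*(x_0)>r$. Some point $(y,t)$ of the epigraph of $g_{w_0}$ satisfies $\langle x_0,y\rangle-t>r$. The pairing is continuous on $E\times Y$ and the epigraphs are lsc, so $g_w^*(x)>r$ on a neighborhood of $(w_0,x_0)$ in $W\times E$.

Thus $\{(w,x):g_w^*(x)\le r\}$ has a closed trace on each $W\times E$. It is closed by Theorem 3.3(b) in the first case, and by the first paragraph of the proof of Theorem 3.8 in the second. ∎

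For the respective classes of spaces $Y$, neither assumption on $W$ can be weakened. Indeed, for indicator functions of closed convex cones the conclusion says that $W$ is admissible for $Y$, and Theorems 3.3 and 3.8 apply.
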